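# Stationary Errors and Differencing in Short Panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear panel model with time-stationary errors, the quantile-projection estimator of Khan and Tamer (2026a) is $\sqrt n$-consistent under heavy tails. It is computed from outcome levels, so its precision depends on the individual effects. We ask whether this dependence can be avoided: what is left of stationarity once the effects are differenced out? For any number of periods, we show that every nondegenerate mean-zero distribution of differences is compatible with stationarity. If the errors are independent and have no mean, differences do not restrict the slope at all. We then measure the information in the levels. Under finite variance, generalized least squares on differences is locally asymptotically minimax whenever the dispersion of the effects grows, however slowly. With tail index $\alpha\in(0,2)$ and effects of scale $L$, the minimax rate is $\min\{1,\ n^{1/\alpha-1},\ n^{-1/2}L^{1-\alpha/2}\}$. A convex estimator attains this rate without knowledge of $\alpha$ or $L$.

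**Keywords:** panel data; stationarity; differencing; fixed effects; heavy tails; minimax rates.

**JEL classification:** C13, C14, C23.

## 1 Introduction

Fixed-effects methods for linear panels usually begin by differencing, and their sampling distributions are then free of the individual effects. Khan and Tamer (2026a) take another route. They fit a quantile regression of each period's outcome on the regressor history and recover the slope from contrasts of the coefficients. The gain over least squares can be large. In their two-period simulation with Student $t_{1.5}$ errors, the root mean squared error is $0.084$ for the composite estimator and $2.018$ for the within estimator. The individual effects in that simulation have unit variance, although the model leaves them unrestricted. This paper asks whether any estimator can deliver such gains regardless of the effects.

The model is
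$$Y_{it}=X_{it}'\beta_0+A_i+V_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T,\tag{1}$$
$$V_{it}\mid(X_i,A_i)\ \overset d=\ V_{is}\mid(X_i,A_i)\qquad\text{for all }s,t.\tag{2}$$
Individuals are independent and identically distributed, $T\ge2$ is fixed, and $X_i$ is the $T\times p$ matrix with rows $X_{it}'$. Condition (2) equates marginal distributions. The serial dependence of the errors is unrestricted and may vary with $X_i$.

Our first result describes what (2) implies for the differences $V_{it}-V_{i1}$. If they are integrable, they have mean zero. We prove that, apart from degenerate cases, nothing else follows. After differencing, stationarity is therefore indistinguishable from strict exogeneity in the mean. With independent Cauchy errors even the mean restriction is lost: the levels identify $\beta_0$, while the differences are compatible with every slope.

The second result covers all estimators, including those that use levels. Suppose the errors have finite variance and the scale $L$ of the effects grows with $n$ at any speed. Then no estimator improves on generalized least squares (GLS) in differences in the local minimax sense. This remains true when the marginal error distribution is known and far from Gaussian.

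The third result determines the value of the levels when the variance is infinite. We find the minimax risk, up to constants, for every $n$, every $L$ and every tail index $\alpha\in(0,2)$. The effective sample size is $n/L^{2-\alpha}$ until the levels cease to help. For $1<\alpha<2$, the least-squares rate can be improved if and only if $L=o(n^{1/\alpha})$. With Cauchy tails, uniformly consistent estimation is possible if and only if $L=o(n)$.

The stationarity condition goes back to Chamberlain (1982) and Manski (1987). Chernozhukov et al. (2015, Section 3) note the quantile-projection contrast in the additive model. They also report finding no identification from quantiles of differences under stationarity alone, and Theorem 1 explains why. Khan and Tamer (2026b, Section 3.2) observe that a conditional restriction at a single quantile leaves the distribution of a first difference unrestricted. Condition (2) instead equates all quantiles across periods. The efficiency of GLS under a conditional mean restriction is due to Chamberlain (1992). Our lower bound reaches the same variance inside the much smaller model (2). The use of a diffuse nuisance distribution to reduce to invariant procedures is the Hunt–Stein idea (Lehmann and Romano, 2005, Chapter 8). The endpoint $n^{1/\alpha-1}$ is the familiar rate for a heavy-tailed mean (Devroye et al., 2016).

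The closest mathematical work concerns coboundaries. Adams and Rosenblatt (2019, Theorem 1.3), extending Kwapień (1984), show that a function can be written as $g-g\circ S$, with $S$ ergodic and measure preserving, exactly when its positive and negative parts have equal integrals. This gives the case $T=2$ of Theorem 1; see also Maccheroni et al. (2025). For $T\ge3$, a single variable $V_{i1}$ must serve for all $T-1$ differences. The vector-valued coboundary theorem of Ber et al. (2021) does not provide this, since it uses a separate $g$ for each coordinate. To our knowledge, Theorem 1 for $T\ge3$ and Theorems 2 and 3 for all $T$ are new.

Section 2 characterizes the differences. Sections 3 and 4 treat estimation under finite and infinite variance. Section 5 returns to quantile projections, and Section 6 concludes. The Appendix contains the proofs.

## 2 Stationarity and within-individual differences

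We drop the index $i$ when it is not needed. For $v\in\mathbb R^T$, let $\Delta v=(v_2-v_1,\dots,v_T-v_1)'$. Write $\mathbf 1$ for the vector of ones, $e_t$ for a coordinate vector, and $g_L(a)=e^{-|a|/L}/(2L)$ for the Laplace density with scale $L$.

### 2.1 Attainable distributions

Call a distribution on $\mathbb R^{T-1}$ *attainable* if it is the law of $\Delta V$ for some random vector $V$ with identically distributed coordinates. Call a finite measure $\mu$ *balanced* if
$$0<\int(\ell'z)^+\,\mu(dz)=\int(\ell'z)^-\,\mu(dz)\le\infty\qquad\text{for every }\ell\ne0.\tag{3}$$

**Theorem 1 (What survives differencing).** *Let $T\ge2$ and let $\mu$ be a distribution on $\mathbb R^{T-1}$.*

*(i) If $\mu$ is balanced, it is attainable.*

*(ii) Suppose $\mu$ has a finite first moment and is not concentrated on a proper linear subspace. Then $\mu$ is attainable if and only if its mean is zero.*

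*(iii) If $\int(\ell'z)^+\mu(dz)=\infty$ for every $\ell\ne0$, then every translate of $\mu$ is attainable.*

**Example 1 (A random trend).** The subspace condition cannot be dropped. Let $T=3$ and $\Delta V=(Z,2Z)'$ with $Z$ integrable, so that $V_2=(V_1+V_3)/2$. Put $\phi(v)=\sqrt{1+v^2}$. If the $V_t$ are identically distributed, each $\phi(V_t)-\phi(V_2)$ is an integrable difference of identically distributed variables and has mean zero. Thus $\mathbb E[\phi(V_1)+\phi(V_3)-2\phi(V_2)]=0$, and strict convexity forces $Z=0$.

### 2.2 Identification and testing

Given a distribution of $(X,Y)$, let $\mathcal B_\Delta$ be the set of slopes for which some model satisfying (1)–(2) reproduces the distribution of $(X,\Delta Y)$.

**Corollary 1 (Sharp identified set from differences).**

*(i) Suppose that, almost surely, the law of $\Delta Y$ given $X$ has a finite first moment and is not concentrated on an affine hyperplane. Then*
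$$\mathcal B_\Delta=\{b:\ \mathbb E[\Delta Y\mid X]=\Delta Xb\ \text{ a.s.}\}.$$

*(ii) Suppose (1) holds and, given $X$, the $V_t$ are independent and identically distributed with $\mathbb E[|V_t|\mid X]=\infty$. Then $\mathcal B_\Delta=\mathbb R^p$.*

In case (ii), the levels still identify $\beta_0$ under (2) and the usual rank condition, because the conditional medians of $Y_2$ and $Y_1$ differ by $(X_2-X_1)'\beta_0$.

**Corollary 2 (Tests with dispersed effects).** *Take any distribution of $(X,Y)$, stationary or not, for which $\mathcal B_\Delta$ is nonempty. Add to each individual's outcomes an independent effect with density $g_L$. For each $n$, the largest power against this alternative among level-$a$ tests of (1)–(2) converges to $a$ as $L\to\infty$.*

**Remark 1 (Quantile-varying slopes).** Khan and Tamer (2026a, Theorem 1) show that stationary residuals are incompatible with a nonconstant $\beta(\cdot)$ in
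$$Q_\tau(Y_t\mid X,A)=c(\tau)+X_t'\beta(\tau)+\rho(\tau)A.$$
Suppose this specification holds on $(0,1)$, with $c,\beta,\rho$ and $A$ integrable. Then $\mathbb E[\Delta Y\mid X]=\Delta X\int_0^1\beta(\tau)\,d\tau$. If the differences are nondegenerate, Corollary 1 shows that a stationary model with a constant slope reproduces them exactly. Evidence of the incompatibility must therefore come from the levels.

**Remark 2 (Stronger forms of stationarity).** Exchangeable errors have symmetric differences, which supports methods such as those of Honoré (1992). Condition (2) does not even give a zero median. If $T\ge3$ and consecutive *pairs* of errors are stationary, first differences satisfy (1)–(2) with no individual effect, so the results of this paper do not carry over. For $T=2$, strict stationarity adds nothing, since any pair with equal marginals extends to a stationary Markov chain.

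## 3 Efficiency under finite variance

Theorem 1 does not require the rationalizing errors to resemble the true ones, and it concerns only differences. This section confines the errors to a small neighborhood of a given distribution and allows any use of the levels.

**Assumption 1 (Design).** *The regressors have a fixed distribution $P_X$ with bounded support. With $W=X_2-X_1$, the matrix $\mathbb E[WW']$ is positive definite.*

**Assumption 2 (Reference density).** *The density $f_0$ on $\mathbb R^T$ is positive and continuously differentiable. It has identical marginals and finite second moments, and $\int\|\nabla f_0\|^2/f_0<\infty$.*

Let $\Sigma$ be the covariance matrix of $\Delta V$ under $f_0$, and define
$$I_\Delta=\mathbb E[(\Delta X)'\Sigma^{-1}\Delta X].$$
Let $\mathcal F_\epsilon$ be the set of conditional densities $f(v\mid x)$ that have the same one-dimensional marginals as $f_0$ and satisfy $|f/f_0-1|\le\epsilon$. Under $P_{\beta,f,L}$, the slope is $\beta$, the errors have conditional density $f$, and $A\sim g_L$ is independent of $(X,V)$. All these distributions satisfy (2).

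**Theorem 2 (Local minimaxity of least squares).** *Suppose Assumptions 1 and 2 hold. Let $L_n\to\infty$ and $\epsilon>0$, and let $w\ge0$ be a bounded, continuous, symmetric loss with convex sublevel sets. Define*
$$\mathcal R_n(\widehat\beta)=\sup_{\|\beta-\beta_0\|\le\epsilon,\ f\in\mathcal F_\epsilon}\mathbb E_{\beta,f,L_n}\,w\{\sqrt n(\widehat\beta-\beta)\}.$$
*Every sequence of estimators satisfies*
$$\liminf_{n\to\infty}\mathcal R_n(\widehat\beta)\ge\mathbb E\,w\{N(0,I_\Delta^{-1})\}.$$
*The GLS regression of $\Delta Y$ on $\Delta X$ with weight $\Sigma^{-1}$ satisfies $\limsup_n\mathcal R_n\le\mathbb E\,w\{N(0,(1+\epsilon)I_\Delta^{-1})\}$.*

**Remark 3 (Non-Gaussian errors).** If $f_0$ is exchangeable, this GLS estimator is the ordinary within estimator. Assumption 2 covers the contaminated normal and $t_3$ errors for which Khan and Tamer (2026a, Design 4) report gains over least squares. Such gains are available at a fixed distribution of the effects. No procedure retains them uniformly over a stationary neighborhood as the effects spread out.

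## 4 Estimation under heavy tails

### 4.1 Notation and assumptions

For $\alpha\in(0,2)$ and $L\in[2,\infty]$, let $\mathcal P(\alpha,L)$ be the class of models (1)–(2) with regressor distribution $P_X$ and $\|\beta_0\|\le1$ such that, almost surely,
$$\mathbb P(|A|\le L\mid X)\ge\tfrac12,\qquad\mathbb P(|V_t|>v\mid X,A)\le2v^{-\alpha}\quad\text{for all }v>0.\tag{4}$$
Thus $L$ bounds the typical size of the effect in units of the error, and $L=\infty$ leaves the effect unrestricted.

### 4.2 A truncated-level estimator

Let $h_M(u)=\max\{-M,\min(u,M)\}$, and let $H_M(u)=\int_0^uh_M$ be the loss of Huber (1964). Truncating a differenced residual need not preserve its zero mean. Truncating each level before differencing does preserve it, since (2) gives
$$\mathbb E\big[W\{h_M(Y_2-W'\beta_0)-h_M(Y_1)\}\big]=0.\tag{5}$$
The sample version of this moment is minus the gradient of a convex criterion. Define
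$$\widehat\beta(M)\in\operatorname*{arg\,min}_{\|b\|\le1}\ \frac1n\sum_{i=1}^n\big\{H_M(Y_{i2}-W_i'b)+h_M(Y_{i1})W_i'b\big\}.\tag{6}$$
To choose the threshold, set
$$\widehat J_M=\frac1n\sum_{i=1}^nW_iW_i'\,1\{|Y_{i2}|+\|W_i\|\le M\},$$
and let $\widehat M$ be the smallest positive integer with $\lambda_{\min}(\widehat J_M)\ge\lambda_{\min}(\widehat J_\infty)/8$. The truncated-level estimator is $\widehat\beta_{\rm TL}=\widehat\beta(\widehat M)$. It uses neither $\alpha$ nor $L$.

### 4.3 The minimax rate

Define
$$r_n(\alpha,L)=\min\big\{1,\ n^{1/\alpha-1},\ n^{-1/2}L^{1-\alpha/2}\big\}.$$

**Theorem 3 (Minimax rate with dispersed effects).** *Suppose Assumption 1 holds and $\alpha\in(0,2)$. There are constants $0<c<C<\infty$, depending only on $\alpha$, $T$ and $P_X$, such that the following hold for all $n\ge1$ and $L\in[2,\infty]$.*

*(i) With the infimum taken over all estimators,*
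$$c\,r_n(\alpha,L)\le\inf_{\widehat\beta}\sup_{\mathcal P(\alpha,L)}\mathbb E\|\widehat\beta-\beta_0\|\le\sup_{\mathcal P(\alpha,L)}\mathbb E\|\widehat\beta_{\rm TL}-\beta_0\|\le C\,r_n(\alpha,L).$$

*(ii) Among estimators that depend only on $(X_i,\Delta Y_i)_{i\le n}$, the minimax risk over $\mathcal P(\alpha,L)$ lies between $c\,r_n(\alpha,\infty)$ and $C\,r_n(\alpha,\infty)$.*

The $\sqrt n$ rate is thus attainable exactly when $L$ stays bounded. For $\alpha\le1$, uniformly consistent estimation is possible exactly when $L=o(n^{1/(2-\alpha)})$.

**Remark 4 (The idea of the lower bound).** Stationarity says that every level is crossed upward and downward with equal probability. A drift of size $\delta$ can be offset by changing the probability of jumps of size $L$ by $\delta/L$. Such jumps already have probability about $L^{-\alpha}$, which suggests a chi-square distance of $\delta^2L^{\alpha-2}$. The obstacle is that the drift creates crossings near the center of the error distribution, whereas long jumps spread them over a range $L$. The proof carries the imbalance outward one dyadic scale at a time, relocating jumps without changing their sizes. These relocations are invisible in differences and are masked in levels by the effects.

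## 5 Comparison with quantile projections

The dependence of the Khan–Tamer estimators on $L$ can be computed in a simple design.

**Proposition 1 (Variance of median-projection contrasts).** *Let $X$, $A$ and $V$ be independent, with $X$ bounded and $\operatorname{Var}(\operatorname{vec}X)$ nonsingular. Let $A\sim g_L$, and let the $V_t$ be independent with a common symmetric density. Include an intercept in each median projection. The asymptotic covariance matrices of the equal-weight and efficient minimum-distance estimators are then $\omega(L)$ times positive definite matrices that depend only on $P_X$, where*
$$\omega(L)\asymp L\,\mathbb E\min(|V_1|,L)\qquad\text{as }L\to\infty.$$

With Gaussian errors this variance grows linearly in $L$, while that of the within estimator is constant. When $\mathbb P(|V_1|>v)\asymp v^{-\alpha}$, the orders are as follows.

| Tail index | Median projections, $\omega(L)$ | Minimax benchmark $nr_n^2$, for $n\ge L^2$ |
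|---|---|---|
| $0<\alpha<1$ | $L^{2-\alpha}$ | $L^{2-\alpha}$ |
| $\alpha=1$ | $L\log L$ | $L$ |
| $1<\alpha<2$ | $L$ | $L^{2-\alpha}$ |

The middle column is an asymptotic variance at one design, with $n\to\infty$ before $L\to\infty$. It matches the benchmark only for tails heavier than Cauchy.

**Remark 5 (Relation between the two estimators).** With the quantile score $\psi_q(u)=q-1\{u\le0\}$,
$$h_M(z_2)-h_M(z_1)=\int_{-M}^M\{\psi_q(z_2-y)-\psi_q(z_1-y)\}\,dy.$$
A quantile contrast counts the individuals who cross one level, and there are few of them when the effects are dispersed. The moment (5) adds up crossings over the range of the effects.

## 6 Conclusion

Stationarity restricts nondegenerate differences only through their mean. The additional identifying power, testable content and robustness that it offers come from the outcome levels, and their statistical value declines as the individual effects become more dispersed. Under finite variance the limit is least squares. Under heavy tails, Theorem 3 gives the exact order of the decline and an estimator that attains it.

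## Appendix A. Proofs

We use two elementary properties of the Laplace density:
$$\Big|\frac{g_L(a-y)}{g_L(a)}-1\Big|\le e^{|y|/L}-1,\tag{7}$$
$$\operatorname{TV}\{g_L(\cdot-y),g_L\}\le\min(1,|y|/L).\tag{8}$$
A point mass is denoted by $\delta_a$, and the Fourier transform of a measure is $\hat\nu(\xi)=\int e^{i\xi a}\nu(da)$.

### A.1 Proof of Theorem 1 and its corollaries

**Lemma 1 (Compact support).** *A compactly supported distribution $\mu$ with mean zero and nonsingular covariance matrix $S$ is attainable.*

*Proof.* Index coordinates as $z=(z_2,\dots,z_T)'$. We first find a signed conditional distribution for $V_1$ given $\Delta V=z$, and then make it positive.

Compactly supported finite signed measures on $\mathbb R$ form a commutative ring under convolution, and total mass is a ring homomorphism. For $c\in\mathbb R$, let $\lambda_c=c\int_0^1\delta_{\theta c}\,d\theta$. This measure has mass $c$, and $i\xi\hat\lambda_c(\xi)=e^{i\xi c}-1$. Define a vector $\phi$ and a matrix $\Gamma$ over the ring by
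$$\phi_t=\int\lambda_{z_t}\,\mu(dz),\qquad\Gamma_{ts}=\int(S^{-1}z)_s\,\lambda_{z_t}\,\mu(dz).$$
Taking masses sends $\phi$ to zero and $\Gamma$ to the identity matrix. Put $\kappa=\det\Gamma$ and $u=\operatorname{adj}(\Gamma)\phi$, both computed in the ring. Then $\kappa$ has mass one, each $u_s$ has mass zero, and $\Gamma u=\kappa*\phi$.

The signed measure $\pi_z=\kappa-\sum_s(S^{-1}z)_su_s$ therefore has mass one, and
$$\int\lambda_{z_t}*\pi_z\,\mu(dz)=\kappa*\phi_t-(\Gamma u)_t=0.$$
Taking Fourier transforms and multiplying by $i\xi$ gives
$$\int\delta_{z_t}*\pi_z\,\mu(dz)=\int\pi_z\,\mu(dz),\qquad t=2,\dots,T.\tag{9}$$

For $z$ in the support of $\mu$, the measures $\pi_z$ are supported in a common interval $[-b,b]$ and have total variation norm at most some constant $B$. By (7),
$$|(\pi_z*g_L)/g_L-1|\le B(e^{b/L}-1).$$
For large $L$, each $\pi_z*g_L$ is thus a probability density. Draw $Z\sim\mu$, draw $V_1$ from $\pi_Z*g_L$, and set $V_t=V_1+Z_t$. Convolving (9) with $g_L$ shows that $V_t\overset d=V_1$. ∎

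**Lemma 2 (Decomposition).** *Every balanced distribution $\mu$ is a countable mixture of distributions satisfying the conditions of Lemma 1.*

*Proof.* Let $\nu$ be a balanced finite measure and $B$ a bounded ball. The set
$$\mathcal K=\Big\{\int z\,v(z)\,\nu(dz):\ 0\le v\le1,\ v\text{ measurable with bounded support}\Big\}$$
is convex, and $\sup_{y\in\mathcal K}\ell'y=\int(\ell'z)^+\nu(dz)$. Let $y_0=-\frac12\int_Bz\,\nu(dz)$. For $\ell\ne0$, the number $\ell'y_0$ is finite and at most $\frac12\int(\ell'z)^-\nu(dz)$. By (3), it is strictly less than $\sup_{\mathcal K}\ell'y$. In finite dimensions, a point outside a convex set can be weakly separated from it. Hence $y_0\in\mathcal K$.

Let $v$ represent $y_0$, and put $\chi=\frac14 1_B+\frac12v$. The measure $\chi\nu$ has compact support and zero first moment. Also $\chi\le3/4$ everywhere and $\chi\ge1/4$ on $B$. The remainder $(1-\chi)\nu$ is equivalent to $\nu$. It is balanced, because the same finite amount has been removed from both integrals in (3).

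By (3), the support of $\mu$ spans $\mathbb R^{T-1}$. Choose balls $B_j\uparrow\mathbb R^{T-1}$ such that the restriction of $\mu$ to $B_1$ is not concentrated on a proper subspace. Starting from $\mu$, apply the construction to the successive remainders with $B_1,B_2,\dots$. Each extracted piece dominates a positive multiple of $\mu|_{B_1}$, so its normalized covariance is nonsingular. The density of the remainder with respect to $\mu$ is $\prod_{j\le J}(1-\chi_j)$, which tends to zero pointwise. The pieces therefore sum to $\mu$. ∎

*Proof of Theorem 1.* Mixtures of attainable distributions are attainable, so Lemmas 1 and 2 give (i). Part (iii) and sufficiency in (ii) follow because the distributions concerned are balanced. For necessity in (ii), note that $\mathbb E[h_M(V_t)-h_M(V_1)]=0$ and $|h_M(V_t)-h_M(V_1)|\le|V_t-V_1|$. Let $M\to\infty$ and use dominated convergence. ∎

*Proof of Corollary 1.* We claim that $b\in\mathcal B_\Delta$ if and only if the law $\mu_x$ of $\Delta Y-\Delta Xb$ given $X=x$ is attainable for almost every $x$. Necessity follows by integrating $A$ out of (2).

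For sufficiency, the laws on $\mathbb R^T$ with equal marginals form a closed subset of a Polish space, and the map to the law of the differences is continuous. By the Jankov–von Neumann theorem (Kechris, 1995, Theorem 18.1), this map has a universally measurable right inverse on its image. Composing with $x\mapsto\mu_x$ and modifying on a null set gives a Borel conditional law for $V$. Take $A=0$.

Part (i) now follows from Theorem 1(ii). For part (ii), condition on $X$ and write $\ell'\Delta V=\sum_tc_tV_t$. If $\ell\ne0$, the $c_t$ take both signs, so $\mathbb E(c_tV_t)^+=\infty$ for some $t$. Adding an independent variable leaves this expectation infinite, and Theorem 1(iii) applies. ∎

*Proof of Corollary 2.* Let $(X,\widetilde Y)$ follow a stationary model with the same law of regressors and differences, and let $A'\sim g_L$ be independent. By (8), the total variation distance between the laws of $(X,\Delta Y,Y_1+A')$ and $(X,\Delta Y,A')$ is at most $\mathbb E\min(1,|Y_1|/L)$, which tends to zero. The same holds for $\widetilde Y$. Hence the distance between the laws of $(X,Y+A'\mathbf 1)$ and $(X,\widetilde Y+A'\mathbf 1)$ tends to zero, as does the distance between their $n$-fold products. The second law satisfies the null hypothesis. ∎

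### A.2 Proof of Theorem 2

**Step 1: perturbations that preserve the marginals.** Work in $L^2(f_0)$, and let $\Pi$ be conditional expectation given $\Delta V$. Let $\mathcal Z$ be the linear span of the functions
$$(\partial_r\partial_t\varphi)/f_0,\qquad r\ne t,\quad\varphi\in C_c^\infty(\mathbb R^T).$$
Each $\zeta\in\mathcal Z$ is bounded, and every one-dimensional marginal of $\zeta f_0$ vanishes.

Suppose $u$ lies in the range of $\Pi$ and is orthogonal to $\Pi\mathcal Z$. Then $u$ is locally integrable and orthogonal to $\mathcal Z$, so $\partial_r\partial_tu=0$ in the sense of distributions for $r\ne t$. Since $u$ depends only on $\Delta v$, also $\sum_r\partial_ru=0$. Differentiating this identity gives $\partial_t^2u=0$. Thus $u$ is affine in $\Delta v$. It follows that the closure of $\Pi\mathcal Z$ contains every square-integrable function of $\Delta V$ that is orthogonal to the affine ones.

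Let $s=-\nabla f_0/f_0$. Integration by parts gives $\mathbb Es=0$ and $\mathbb E[sV']=I_T$. Since $\mathbb E\Delta V=0$, the projection of $\Pi s$ on the affine functions of $\Delta V$ is $s^*=\Delta'\Sigma^{-1}\Delta V$. For any $\eta>0$ we can therefore choose a vector $\zeta$ with entries in $\mathcal Z$ such that
$$\|\Pi(s+\zeta)-s^*\|_{L^2}<\eta.\tag{10}$$

**Step 2: a parametric submodel.** For small $\theta\in\mathbb R^p$, let $\beta=\beta_0+\theta$ and
$$f_\theta(v\mid x)=f_0(v)\{1+(x\theta)'\zeta(v)\}.$$
This density belongs to $\mathcal F_\epsilon$. The conditional density of $V+X\theta$ is $f_\theta(y-x\theta\mid x)$, which is positive and continuously differentiable in $\theta$. Its information matrix is finite and continuous, by the substitution $v=y-x\theta$ and dominated convergence. The model is therefore differentiable in quadratic mean (van der Vaart, 1998, Lemma 7.6), with score $X'(s+\zeta)(V)$ at zero.

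The observation $(X,Y)$ is a fixed function of $(X,V+X\theta,A)$. Differentiability in quadratic mean is preserved by such maps, with the score replaced by its conditional expectation (Le Cam and Yang, 1988). For fixed $L$, the observed score is thus $X'\Pi_L(s+\zeta)$, where $\Pi_Lu=\mathbb E[u(V)\mid V+A\mathbf 1]$. Denote its covariance by $I_{L,\eta}$.

**Step 3: the information as $L\to\infty$.** Let $u$ be bounded with $\Pi u=0$, and write $\Pi_Lu=\varphi_L(\Delta V,V_1+A)$ with $|\varphi_L|\le\|u\|_\infty$. We have $\mathbb E[u(V)\varphi_L(\Delta V,A)]=0$. By (8),
$$\mathbb E(\Pi_Lu)^2=\mathbb E[u(V)\varphi_L(\Delta V,V_1+A)]\le2\|u\|_\infty^2\,\mathbb E\min(1,|V_1|/L)\to0.$$
Both operators are contractions and $\Pi_L\Pi=\Pi$. Approximation by bounded functions then gives $\mathbb E(\Pi_Lu-\Pi u)^2\to0$ for every $u\in L^2(f_0)$. Together with (10), this shows that $I_{L,\eta}$ is arbitrarily close to $\mathbb E[X's^*s^{*\prime}X]=I_\Delta$ when $\eta$ is small and $L$ is then taken large.

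**Step 4: the bounds.** For $L_n\ge L$ and $\rho=L^2/L_n^2$, characteristic functions show that
$$g_{L_n}=g_L*\{\rho\delta_0+(1-\rho)g_{L_n}\}.$$
Data at scale $L_n$ can thus be generated from data at scale $L$ and an independent uniform variable for each individual. These uniforms do not change the information. The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11), applied to the fixed submodel of Step 2, yields
$$\liminf_n\mathcal R_n(\widehat\beta)\ge\mathbb E\,w\{N(0,I_{L,\eta}^{-1})\}.$$
Step 3 gives the stated lower bound.

For GLS, $\sqrt n(\widehat\beta-\beta)=\{I_\Delta+o_p(1)\}^{-1}n^{-1/2}\sum_i(\Delta X_i)'\Sigma^{-1}\Delta V_i$. Over $\mathcal F_\epsilon$, the summands have mean zero, uniformly integrable squared norms, and covariance at most $(1+\epsilon)I_\Delta$. The Lindeberg theorem along subsequences and Anderson's inequality give the upper bound. ∎

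### A.3 The lower bounds in Theorem 3

Let $f(v)=\frac\alpha2(1+|v|)^{-1-\alpha}$ and $Q_0=f^{\otimes T}$. We identify absolutely continuous measures with their densities. The constant $C$ may change from line to line.

**Lemma 3 (Hiding a shift).** *There are $c_0\in(0,1]$ and $C$, depending only on $\alpha$ and $T$, with the following property. Let $R=2^K$ for an integer $K\ge0$, and let $G$ be the law of $A\mathbf 1$ with $A\sim g_{2R}$. For each $m\in\mathbb R^T$ with $\|m\|\le c_0\min(1,R^{1-\alpha})$, there is a distribution $Q_m$, measurable in $m$, whose marginals are identical and bounded by $2f$, and which satisfies*
$$\chi^2(Q_m*\delta_m*G,\ Q_0*G)\le C\|m\|^2R^{\alpha-2}.$$

*Proof.* **Construction.** For a measure $\nu$ on $\mathbb R$, let $\nu^{(t)}$ and $\nu^{(0)}$ be its images under $a\mapsto ae_t$ and $a\mapsto a\mathbf 1$. Fix $t$ and put $b=-m_t$. If $b=0$, set $\gamma_t=0$. Otherwise let $U$ be uniform between $0$ and $b$, and let $E_j$ be the law of $a_j=\operatorname{sign}(b)2^j$ times a standard exponential variable. Define the signed measure
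$$\begin{aligned}\gamma_t={}&(\delta_b-\delta_0)^{(0)}*E_0^{(t)}+\sum_{j=0}^{K-1}\frac{|b|}{2^{j+1}}\{U*(E_{j+1}-\delta_0)\}^{(0)}*E_j^{(t)}\\&-\frac{|b|}R\,U^{(0)}*(E_K-\delta_0)^{(t)},\end{aligned}\tag{11}$$
and set $Q_m=Q_0*(\delta_{-m}+\sum_t\gamma_t)$. Each $\gamma_t$ has mass zero, so $Q_m$ has mass one.

**Equal marginals.** The marginal of $\nu^{(0)}*\rho^{(t)}$ is $\nu*\rho$ in coordinate $t$ and $\rho(\mathbb R)\nu$ in every other coordinate. Hence all marginals of $\gamma_t$ other than the $t$-th equal
$$\gamma_t^\circ=\delta_b-\delta_0+\sum_{j<K}\frac{|b|}{2^{j+1}}U*(E_{j+1}-\delta_0).$$
The $t$-th marginal minus $\gamma_t^\circ$ has Fourier transform
$$(e^{i\xi b}-1)(\hat E_0-1)+\sum_{j<K}\frac{b}{2a_j}\hat U(\hat E_{j+1}-1)(\hat E_j-1)-\frac b{a_K}\hat U(\hat E_K-1).\tag{12}$$
From $\hat E_j=(1-i\xi a_j)^{-1}$ and the definition of $U$,
$$\hat E_j-1=i\xi a_j\hat E_j,\qquad\tfrac12\hat E_j(\hat E_{j+1}-1)=\hat E_{j+1}-\hat E_j,\qquad i\xi b\,\hat U=e^{i\xi b}-1.$$
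Thus (12) telescopes:
$$(e^{i\xi b}-1)\Big\{\hat E_0-1+\sum_{j<K}(\hat E_{j+1}-\hat E_j)-\hat E_K\Big\}=1-e^{i\xi b}.$$
The $t$-th marginal of $\gamma_t$ is therefore $\gamma_t^\circ+\delta_0-\delta_{-m_t}$. Every marginal of $Q_m$ equals $f+f*\sum_t\gamma_t^\circ$.

**Positivity and tails.** With $y_j=(1+|v|)/2^j$, the density of $E_j$ at $v$ is at most $C2^{j\alpha}y_j^{1+\alpha}e^{-y_j}f(v)$. The sum $\sum_jy_j^{1+\alpha}e^{-y_j}$ is bounded uniformly in $v$, and $(f*f)(v)\le2f(v/2)\le Cf(v)$. Writing $\Lambda=\max(1,R^{\alpha-1})$, we obtain
$$f*E_j\le C2^{j\alpha}f,\qquad\sum_{j\le K}2^{-j}f*E_j\le C\Lambda f.\tag{13}$$
Since $\log f$ is Lipschitz, for $\|y\|_\infty\le1$ we also have
$$C^{-1}Q_0\le Q_0*\delta_y\le CQ_0,\qquad|Q_0*\delta_y-Q_0|\le C\|y\|_\infty Q_0,\tag{14}$$
and the same bounds hold for $f$.

After convolution with $Q_0$, the first term of (11) is at most $C|b|Q_0$ in absolute value. The negative parts of the other terms total at most
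$$|b|\sum_{j\le K}2^{-j}Q_0*U^{(0)}*E_j^{(t)}\le C|b|\Lambda Q_0.$$
In the same way, $|f*\gamma_t^\circ|\le C|b|\Lambda f$. Since $|b|\Lambda\le c_0$ and $Q_0*\delta_{-m}\ge C^{-1}Q_0$, a small $c_0$ makes $Q_m$ nonnegative with marginals at most $2f$.

**Distance.** Write $g=g_{2R}$. For $j<K$, inequality (7) and the exponential moment generating function give
$$|E_{j+1}*g-g|\le\{(1-2^j/R)^{-1}-1\}g\le(2^{j+1}/R)\,g.$$
Inequality (7) also gives $|\delta_b*g-g|\le C|b|g/R$ and $U*g\le Cg$. Substituting in (11),
$$|\gamma_t*G|\le\frac{C|m_t|}R\Big(\delta_0+\sum_{j\le K}E_j^{(t)}\Big)*G.$$
Now $Q_m*\delta_m*G-Q_0*G=\sum_tQ_0*\delta_m*\gamma_t*G$. By (14), the density of this difference with respect to $Q_0*G$ is bounded in absolute value by
$$\frac{C\|m\|}R\Big(1+\sum_t\sum_{j\le K}\rho_{tj}\Big),\qquad\rho_{tj}=\frac{d(Q_0*E_j^{(t)}*G)}{d(Q_0*G)}.$$
Each $\rho_{tj}$ has mean one and, by (13), is at most $C2^{j\alpha}$. Its $L^2$ norm is therefore at most $C2^{j\alpha/2}$. Summing over $j$ bounds the square root of the chi-square distance by $C\|m\|R^{\alpha/2-1}$. ∎

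*Proof of the lower bounds.* Choose $R=2^K$ with $R\le\min(L/2,n^{1/\alpha})<2R$. Let
$$d=c_1\min(1,n^{-1/2}R^{1-\alpha/2}),$$
which is of order $r_n(\alpha,L)$, and take any $\beta_1$ with $\|\beta_1\|=d$. Because $R^\alpha\le n$, we have $d\le c_1\min(1,R^{1-\alpha})$. For small $c_1$, Lemma 3 therefore applies with $m=X\beta_1$.

Compare slope $0$ and errors $V\mid X\sim Q_0$ with slope $\beta_1$ and errors $V\mid X\sim Q_{X\beta_1}$. In both models let $A\sim g_{2R}$ be independent of $(X,V)$. Both belong to $\mathcal P(\alpha,L)$, since $\mathbb P(|A|\le2R)=1-e^{-1}>1/2$ and the error marginals are at most $2f$.

The Kullback–Leibler divergence between the two samples is at most $Cnd^2R^{\alpha-2}\le Cc_1^2$. For small $c_1$, Pinsker's inequality bounds their total variation distance by $1/2$. The two risks of any estimator then sum to at least $d/2$, which proves the lower bound in (i).

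For (ii), use the pair constructed for $L=\infty$ and replace $A$ by zero. The laws of the differences are unchanged, and both models now belong to every $\mathcal P(\alpha,L)$. ∎

### A.4 The upper bounds in Theorem 3

**Curvature.** Let $D_i=V_{i2}-V_{i1}$. The gradient of the criterion (6) at $\beta_0$ is $-S_M$, where
$$S_M=\frac1n\sum_iW_i\{h_M(Y_{i1}+D_i)-h_M(Y_{i1})\}.$$
Every term of (6) is convex. Those with $|Y_{i2}|+\|W_i\|\le M$ are quadratic on the unit ball, with Hessian $W_iW_i'$. Comparing the criterion at $\widehat\beta(M)$ and at $\beta_0$ gives
$$\lambda_{\min}(\widehat J_M)\,\|\widehat\beta(M)-\beta_0\|\le2\|S_M\|.\tag{15}$$

Let $\lambda_0=\lambda_{\min}(\mathbb E[WW'])$, let $B$ bound each $\|X_t\|$, and put $M_0=\lceil L+8^{1/\alpha}+3B\rceil$, with $M_0=\infty$ if $L=\infty$. By (4), $\mathbb P(|Y_2|+\|W\|\le M_0\mid X)\ge1/4$, so $\lambda_{\min}(\mathbb E\widehat J_{M_0})\ge\lambda_0/4$.

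By Chebyshev's inequality, with probability at least $1-C/n$ both $\widehat J_{M_0}$ and $\widehat J_\infty$ are within $\lambda_0/10$ of their means in operator norm. On this event $\widehat M\le M_0$ and $\lambda_{\min}(\widehat J_{\widehat M})\ge\lambda_0/9$. The estimation error never exceeds $2$, so
$$\mathbb E\|\widehat\beta_{\rm TL}-\beta_0\|\le C\,\mathbb E\sup_{M\le M_0}\|S_M\|+C/n,\tag{16}$$
where the supremum is over positive integers.

**A maximal inequality.** Put $\bar D_i=\min(|D_i|,2M_0)$. For $M\le M_0$,
$$h_M(Y_{i1}+D_i)-h_M(Y_{i1})=\operatorname{sign}(D_i)\,\bar D_i\int_0^11\{u\le F_i(M)\}\,du,$$
where $F_i$ is nondecreasing with values in $[0,1]$. The summands of $S_M$ have mean zero by (5), so we may symmetrize them with independent random signs.

Given the data and $u$, the sets $\{i:u\le F_i(M)\}$ increase with $M$. The symmetrized sums over these sets are therefore partial sums in a fixed order. Doob's $L^2$ inequality, followed by integration over $u$, gives
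$$\mathbb E\sup_{M\le M_0}\|S_M\|\le\frac4n\,\mathbb E\Big(\sum_i\|W_i\|^2\bar D_i^2\Big)^{1/2}.\tag{17}$$

**Rates.** By (4), $\mathbb P(|D_i|>v)\le Cv^{-\alpha}$, and hence $\mathbb E\min(|D_i|,N)^2\le CN^{2-\alpha}$ for all $N>0$. For finite $L$, Jensen's inequality bounds (17) by $Cn^{-1/2}L^{1-\alpha/2}$.

If $\alpha>1$, we also have $\mathbb E(|D_i|-N)^+\le CN^{1-\alpha}$. With $N=n^{1/\alpha}$,
$$\mathbb E\Big(\sum_iD_i^2\Big)^{1/2}\le\{n\,\mathbb E\min(|D_1|,N)^2\}^{1/2}+n\,\mathbb E(|D_1|-N)^+\le Cn^{1/\alpha}.$$
Thus (17) is at most $Cn^{1/\alpha-1}$ for every $L$. If $\alpha\le1$, then $n^{1/\alpha-1}\ge1$, and the bound $2$ on the error covers this term of the minimum. Since $1/n\le r_n$, part (i) follows from (16).

For (ii), the estimator $\widehat\beta(\infty)$ is constrained least squares on $Y_2-Y_1$. If $\alpha>1$, then $\mathbb E[D_i\mid X_i]=0$, and the same argument with the single value $M=\infty$ gives risk at most $Cn^{1/\alpha-1}$. If $\alpha\le1$, the bound $2$ suffices. ∎

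### A.5 Proof of Proposition 1

The composite error $R_t=A+V_t$ is independent of $X$ and has a symmetric, positive, continuous density $f_R$. The usual linear representation for median regression applies in each period and requires no error moments (Pollard, 1991).

Let $\varpi$ be the probability that $R_1$ and $R_2$ have opposite signs. The median scores $\psi_{1/2}(R_t)$ have covariance matrix
$$\Psi=\tfrac\varpi2I_T+(\tfrac14-\tfrac\varpi2)\mathbf 1\mathbf 1'.$$
The stacked slope coefficients have asymptotic covariance $f_R(0)^{-2}\,\Psi\otimes\operatorname{Var}(\operatorname{vec}X')^{-1}$. Contrasts across periods remove the term in $\mathbf 1\mathbf 1'$. Their covariance is therefore $\omega(L)=\varpi/\{2f_R(0)^2\}$ times a positive definite matrix that depends only on $P_X$. The same factor carries over to both pooled estimators.

We have $f_R(0)=\mathbb E[e^{-|V_1|/L}]/(2L)\asymp1/L$. Let $G_L$ be the distribution function of $A$. Then $\varpi=\mathbb E|G_L(V_1)-G_L(V_2)|$. The variables $G_L(V_t)-\frac12$ are independent and centered, so $\varpi$ lies between one and two times
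$$\mathbb E|G_L(V_1)-\tfrac12|=\tfrac12\mathbb E[1-e^{-|V_1|/L}]\asymp\mathbb E\min(1,|V_1|/L).$$
Hence $\omega(L)\asymp L\,\mathbb E\min(|V_1|,L)$. ∎
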